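\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}

\title{Fundamental Limits of Stealthy Injection Attacks Designed from Input-Output Behavior: The Price of the System Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much stealthiness an attacker loses by knowing only the transfer function and the output spectrum of a linear Gaussian system. Fang and Zhu showed that nothing is lost when the state is scalar. We consider stable minimal systems with $d$ states and $m$ inputs, full column rank on the unit circle, nonsingular measurement noise, and a Lipschitz input spectrum. Attacks have bounded second moments and are independent of the system's signals. We construct a single attack of Kullback--Leibler (KL) divergence rate $dR$ that, in every minimal realization, distorts the state at least as much as any attack of rate $R$. The factor $d$ is the best possible. Conversely, on every such system, any attack with this property has rate at least $dR/(15m)$. For fixed $m$ and $R$, the lower bound improves to $(1-o(1))dR/2$ as $d\to\infty$, and the constant $1/2$ is attained by single-input systems.
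\end{abstract}

\section{Introduction}

The Kullback--Leibler (KL) divergence \cite{KL} governs the error exponent of a binary hypothesis test \cite{Cover}. It is therefore a standard measure of how well an attack on a dynamical system is hidden from an arbitrary detector \cite{Bai}.

Tradeoffs between this measure and the damage caused by an attack have been studied for control systems (see, e.g., \cite{Bai,Zhang,Zhou}) and for state estimation (see, e.g., \cite{Kung,Guo}). In these works, the attacker knows a state-space model and optimizes one prescribed performance index. Attackers who must learn the model from data are considered in, e.g., \cite{Sun,Khojasteh}. The work closest to ours is that of Fang and Zhu \cite{FZ}, who expressed the optimal tradeoff for a system with a scalar state in terms of power spectra. They concluded from their formula that knowledge of the input-output behavior suffices for the worst-case attack.

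In this paper, we determine how far that conclusion extends. With $d\geq2$ states, the mean-square state distortion depends on the state coordinates, which no amount of input-output data reveals. An attacker who does not know them has to be effective in all coordinates at once. Let $\Gamma(R)$ be the factor by which such an attacker must raise the KL divergence rate in order to match every informed attack of rate $R$. We treat stable minimal systems with $m$ inputs, full column rank on the unit circle, nonsingular measurement noise, and a Gaussian input with a Lipschitz spectrum. Attacks have bounded second moments and, as in \cite{FZ}, are independent of the system's signals. For every such system and every $R>0$, we prove that
\begin{equation}\label{summary}
\max\left\{\frac{9d}{128m},\ \frac d2-\frac{m}{2R}\ln\left(1+\frac{dR}{m}\right)\right\}\leq\Gamma(R)\leq d.
\end{equation}
The upper bound is achieved by a colored Gaussian attack that is obtained from one convex program and reduces to the attack of \cite{FZ} in the scalar case. Examples show that none of the terms $d$, $d/2$ (as $d\to\infty$), and $d/m$ (up to a constant) can be improved. For single-input systems, we also show that $\Gamma(R)=1$ only when $d=1$.

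Our proofs borrow from two other areas. If the KL divergence rate were linear in the attack spectrum, or a power of it, the upper bound would follow from the Kiefer--Wolfowitz theorem \cite{KW} or from Lewis's change of density \cite{Lewis}. The second lower bound adapts the trace argument of \cite{KW}. Lewis weights were extended to non-homogeneous losses, by a variational method among others, in \cite{JLLS}, with bounds that hold up to constants depending on the loss. We use a potential of this kind, chosen so that no constant is lost. The first lower bound in \eqref{summary} covers arbitrarily small $R$ and relies on the state equation. It uses unimodular rational test functions selected by a topological argument, following ideas of Hersch \cite{Hersch} and of Fisher and Micchelli \cite{FM}.

Section~II collects notation and auxiliary facts. Section~III contains the attack, the lower bounds, the examples, and the dual problem. Section~IV concludes.

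\section{Preliminaries}

Random vectors are real and are written in boldface. For a function $f$ of frequency, we write
\[
\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,\dd\omega,
\]
and, for scalar $f$, $\|f\|_2=\av{|f|^2}^{1/2}$ and $\|f\|_\infty=\sup|f|$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius and trace norms by $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\tr}$. Transfer functions and polynomials are evaluated at $z=\e^{\jj\omega}$ unless an argument is shown. A \emph{spectrum} is a continuous, $2\pi$-periodic, positive semidefinite matrix function with $S(-\omega)=\overline{S(\omega)}$. Every spectrum is the power spectrum of a real zero-mean stationary Gaussian process.

\begin{definition}
The KL divergence rate between processes $\{\widehat{\mathbf y}_k\}$ and $\{\mathbf y_k\}$ is
\[
\mathrm{KL}_\infty(p_{\widehat{\mathbf y}}\|p_{\mathbf y})=\limsup_{N\to\infty}\frac1N\mathrm{KL}\left(p_{\widehat{\mathbf y}_{0,\ldots,N-1}}\|p_{\mathbf y_{0,\ldots,N-1}}\right),
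\qquad \mathrm{KL}(p\|p')=\int p\ln\frac p{p'}.
\]
\end{definition}

For $t\geq0$ and $0\leq\tau<1$, let
\[
\phi(t)=\frac{t-\ln(1+t)}2,\qquad
\chi(\tau)=-\tau-\ln(1-\tau),\qquad
\kappa(\tau)=\frac{\tau}{1-\tau}+\ln(1-\tau),\qquad
\psi(\tau)=\sum_{i\geq2}\frac{i-1}{i^2}\tau^i.
\]
These functions are convex and increasing, vanish at zero, and satisfy
\begin{equation}\label{identities}
\kappa(\tau)=2\phi\left(\frac\tau{1-\tau}\right)=\tau\psi'(\tau),\qquad
\kappa(\tau)+\chi(\tau)=\frac{\tau^2}{1-\tau}.
\end{equation}
They act on Hermitian matrices through the eigenvalues. The following formula is a standard consequence of the block Toeplitz limit theorems (see, e.g., \cite{LP,GC}).

\begin{lemma}\label{rate}
Let $\{\mathbf y_k\}$ and $\{\mathbf s_k\}$ be independent zero-mean stationary Gaussian processes with spectra $S_{\mathbf y}\succ0$ and $S_{\mathbf s}$. Then,
$\mathrm{KL}_\infty(p_{\mathbf y+\mathbf s}\|p_{\mathbf y})=\langle\tr\phi(S_{\mathbf y}^{-1/2}S_{\mathbf s}S_{\mathbf y}^{-1/2})\rangle$.
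\end{lemma}

We also need some scalar inequalities.

\begin{lemma}\label{scalar}
For $t,\lambda\geq0$ and $0\leq\tau<1$,
\begin{gather}
\phi(t)\leq\min\{t/2,\ t^2/4\},\qquad \phi(\lambda t)\leq\max\{\lambda,\lambda^2\}\phi(t),\label{scaling}\\
t\leq2\sqrt{\phi(t)}+2\phi(t),\label{inverse}\\
\tau t\leq2\phi(t)+\chi(\tau).\label{young}
\end{gather}
Equality holds in \eqref{young} if and only if $t=\tau/(1-\tau)$.
\end{lemma}

\begin{proof}
The bounds \eqref{scaling} follow from convexity and $\phi'(t)=t/(2+2t)$. For $s\geq0$, the inequality $1+2s+2s^2\leq\e^{2s}$ gives $\phi(2s+2s^2)\geq s^2$, which implies \eqref{inverse}. Finally, $\tau t-2\phi(t)$ is strictly concave in $t$, with maximum $\chi(\tau)$ at $t=\tau/(1-\tau)$.
\end{proof}

The last lemma is a standard fact of Borsuk--Ulam type.

\begin{lemma}\label{borsuk}
Let $\Lambda$ be a continuous map from the unit sphere of $\mathbb C^{k+1}$ to $\mathbb C^k$ such that $\Lambda(\lambda q)=\lambda^2\Lambda(q)$ whenever $|\lambda|=1$. Then, $\Lambda$ has a zero.
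\end{lemma}

Indeed, $\Lambda$ defines a section of the sum of $k$ copies of the line bundle $\mathcal O(2)$ over $\mathbb{CP}^k$. This bundle has Euler number $2^k\neq0$, so each of its sections vanishes somewhere (see, e.g., \cite{MS}).

\section{Universal Attacks and the Price in Stealthiness}

In this section, we compare an attacker who knows the state-space model with one who knows only its input-output behavior. Consider the system
\[
\left\{\begin{array}{rcl}
\mathbf x_{k+1}&=&A\mathbf x_k+B\mathbf u_k+\mathbf w_k,\\
\mathbf y_k&=&C\mathbf x_k+\mathbf v_k,
\end{array}\right.
\]
in steady state, where $\mathbf x_k\in\mathbb R^d$, $\mathbf u_k\in\mathbb R^m$, and $\mathbf y_k\in\mathbb R^p$. Let $G(z)=(zI-A)^{-1}B$ and $P(z)=CG(z)$. The following assumptions are in force throughout.
\begin{itemize}
\item The matrix $A$ is stable, $(A,B,C)$ is controllable and observable, and $P(\e^{\jj\omega})$ has rank $m$ for all $\omega$.
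\item The processes $\{\mathbf u_k\}$, $\{\mathbf w_k\}$, and $\{\mathbf v_k\}$ are independent, zero-mean, stationary, and Gaussian. The noises are white, with covariances $\Sigma_{\mathbf w}\succeq0$ and $\Sigma_{\mathbf v}\succ0$, and the spectrum $S_{\mathbf u}$ is Lipschitz.
\end{itemize}
In particular, $S_{\mathbf y}$ is Lipschitz and positive definite. The model of \cite{FZ} has $d=m=p=1$.

An \emph{attack} is a process $\{\mathbf n_k\}_{k\in\mathbb Z}$ in $\mathbb R^m$ that is independent of $(\mathbf u,\mathbf w,\mathbf v)$ and satisfies $\sup_k\mathbb E\|\mathbf n_k\|^2<\infty$. It need not be Gaussian, stationary, or zero-mean. When it is added to the input, the state and the output become
\[
\widehat{\mathbf x}_k=\mathbf x_k+\mathbf e_k,\qquad
\widehat{\mathbf y}_k=\mathbf y_k+C\mathbf e_k,\qquad
\mathbf e_k=\sum_{i\geq0}A^iB\mathbf n_{k-1-i}.
\]
We call $\mathrm{KL}_\infty(p_{\widehat{\mathbf y}}\|p_{\mathbf y})$ the \emph{rate} of the attack.

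The input-output behavior is the pair $(P,S_{\mathbf y})$. It determines a minimal realization only up to a change of coordinates $\mathbf x\mapsto U\mathbf x$, and every invertible $U$ is possible. In the new coordinates, the squared state deviation is $\mathbf e_k^\T Q\mathbf e_k$ with $Q=U^\T U$. For $Q\succ0$ and $R>0$, we therefore set
\[
D_Q(\mathbf n)=\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E\left[\mathbf e_k^\T Q\mathbf e_k\right],\qquad
D_Q^\star(R)=\sup\{D_Q(\mathbf n):\mathbf n\text{ has rate at most }R\}.
\]
Thus $D_Q^\star(R)$ is the optimal distortion for an attacker who knows the realization.

\begin{definition}
An attack is \emph{$R$-universal} if $D_Q(\mathbf n)\geq D_Q^\star(R)$ for all $Q\succ0$. The \emph{price} $\Gamma(R)$ is the infimum of the rates of $R$-universal attacks, divided by $R$. The \emph{guaranteed fraction} $\gamma(R)$ is the supremum of $\inf_{Q\succ0}D_Q(\mathbf n)/D_Q^\star(R)$ over attacks of rate at most $R$.
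\end{definition}

We first translate these quantities into the frequency domain. Let
\[
J=P^*S_{\mathbf y}^{-1}P\succ0,\qquad F=GJ^{-1/2},
\]
and, for an $m\times m$ spectrum $X$, let
\[
\K(X)=\av{\tr\phi(X)},\qquad \M(X)=\av{FXF^*}.
\]
The matrix $\M(X)$ is real and symmetric, and $\M(I)\succ0$ by controllability. The stationary Gaussian attack with spectrum $J^{-1/2}XJ^{-1/2}$ has $\mathbb E[\mathbf e_k\mathbf e_k^\T]=\M(X)$, and its rate is $\K(X)$ by Lemma~\ref{rate}.

We call $X$ \emph{$R$-dominant} if $\M(X)\succeq\M(Y)$ for every spectrum $Y$ with $\K(Y)\leq R$. This property does not depend on the state coordinates. It implies $\M(X)\succ0$, by taking $Y$ to be a small multiple of $I$. It also implies $\K(X)\geq R$, since otherwise we could take $Y=\lambda X$ with $\lambda>1$.

\begin{lemma}\label{reduction}
For every $R>0$,
\begin{align}
D_Q^\star(R)&=\sup\{\tr(Q\M(Y)):\K(Y)\leq R\},\label{red1}\\
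R\,\Gamma(R)&=\inf\{\K(X):X\text{ is }R\text{-dominant}\},\label{red2}\\
\gamma(R)&=\sup\{\theta>0:X/\theta\text{ is }R\text{-dominant for some }X\text{ with }\K(X)\leq R\}.\label{red3}
\end{align}
\end{lemma}

\begin{proof}
Consider an attack of rate at most $K\in(0,\infty)$, and let $M_N=N^{-1}\sum_{k=0}^{N-1}\mathbb E[\mathbf e_k\mathbf e_k^\T]$. We claim that there are spectra $X_N$ with
\begin{equation}\label{claim}
\M(X_N)-M_N\to0,\qquad \limsup_{N\to\infty}\K(X_N)\leq K.
\end{equation}
For a process $\mathbf s$, write $\widetilde{\mathbf s}=\sum_{k=0}^{N-1}\mathbf s_k\e^{-\jj\omega k}$ and $I_N^{\mathbf s}=N^{-1}\mathbb E[\widetilde{\mathbf s}\,\widetilde{\mathbf s}^*]$. We take $X_N=J^{1/2}I_N^{\mathbf n}J^{1/2}$.

Suppose that $\mathbf s$ is the response to $\mathbf n$ of a causal filter $H$ with exponentially decaying coefficients $H_i$. In $\widetilde{\mathbf s}-H\widetilde{\mathbf n}$, the coefficient $H_i$ multiplies at most $2i$ samples of $\mathbf n$. The second moment of this difference is thus bounded uniformly in $N$ and $\omega$. Since $\av{\mathbb E\|\widetilde{\mathbf n}\|^2}=O(N)$, the Cauchy--Schwarz inequality gives
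\begin{equation}\label{edge}
\av{\|I_N^{\mathbf s}-HI_N^{\mathbf n}H^*\|_{\tr}}=O(N^{-1/2}).
\end{equation}
This remains true if a fixed number of samples of $\mathbf s$ are replaced by zero. Taking $H=G$ and using $\av{I_N^{\mathbf e}}=M_N$ proves the first part of \eqref{claim}.

Next, fix $\varepsilon\in(0,1)$. By Fej\'er's theorem, there is a real causal filter $L$ with finite memory $\ell$ such that
\[
(1-\varepsilon)S_{\mathbf y}^{-1}\preceq L^*L\preceq S_{\mathbf y}^{-1}.
\]
Apply $L$ to the first $N$ output samples, keep the times $\ell,\ldots,N-1$, and add an independent Gaussian process with spectrum $I-LS_{\mathbf y}L^*\succeq0$. Without the attack, the result is a standard Gaussian vector. The attack adds to it the samples of $\mathbf s=LP\mathbf n$. Replace $\mathbf s_0,\ldots,\mathbf s_{\ell-1}$ by zero, and let $\Sigma$ be the second-moment matrix of $\mathbf s_{0,\ldots,N-1}$. Data processing and the maximum-entropy property of the Gaussian distribution \cite{Cover} yield
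\[
\mathrm{KL}\left(p_{\widehat{\mathbf y}_{0,\ldots,N-1}}\|p_{\mathbf y_{0,\ldots,N-1}}\right)\geq\tfrac12\left[\tr\Sigma-\ln\det(I+\Sigma)\right]=\tr\phi(\Sigma).
\]
Let $V$ be the block column with blocks $N^{-1/2}\e^{\jj\omega k}I$, $0\leq k<N$. Then $V^*V=I$, $\av{VV^*}=I/N$, and $I_N^{\mathbf s}=V^*\Sigma V$. By Jensen's inequality in an eigenbasis of $V^*\Sigma V$,
\[
\av{\tr\phi(I_N^{\mathbf s})}\leq\av{\tr\left(V^*\phi(\Sigma)V\right)}=N^{-1}\tr\phi(\Sigma).
\]
On positive semidefinite matrices, $\tr\phi$ is monotone, is Lipschitz in the trace norm, and depends only on the nonzero eigenvalues. Since $P^*L^*LP\succeq(1-\varepsilon)J$, it follows from \eqref{edge} and \eqref{scaling} that
\[
\av{\tr\phi(I_N^{\mathbf s})}\geq\K((1-\varepsilon)X_N)-o(1)\geq(1-\varepsilon)^2\K(X_N)-o(1).
\]
As $\varepsilon$ is arbitrary, \eqref{claim} holds. The matrices $M_N$ are bounded, so after multiplying $X_N$ by factors tending to one, we may assume that $\K(X_N)\leq K$ for all $N$.

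Together with the Gaussian attacks described above, this proves \eqref{red1}. Now suppose that $D_Q(\mathbf n)\geq\theta D_Q^\star(R)$ for all $Q\succ0$, where $\theta>0$, and let $M$ be a limit point of $M_N$. Then $\tr(QM)\geq D_Q(\mathbf n)$, so \eqref{red1} gives $M\succeq\theta\M(Y)$ whenever $\K(Y)\leq R$. In particular, $M\succ0$. For each $\theta'\in(0,\theta)$, some $X_N/\theta'$ is therefore $R$-dominant. Letting $\theta'\uparrow\theta$ and using \eqref{scaling} shows that no attack improves on the right-hand sides of \eqref{red2} and \eqref{red3}. Gaussian attacks give the reverse inequalities.
\end{proof}

For $\xi\in\mathbb R^d$, define
\[
h_\xi=\|F^*\xi\|^2,\qquad \Delta_\xi(R)=\sup\{\xi^\T\M(Y)\xi:\K(Y)\leq R\}.
\]
Then $X$ is $R$-dominant if and only if $\xi^\T\M(X)\xi\geq\Delta_\xi(R)$ for all $\xi$. By \eqref{inverse} and the Cauchy--Schwarz inequality, every bounded $h\geq0$ satisfies
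\begin{equation}\label{holder}
\av{h\|Y\|}\leq2\sqrt{\K(Y)}\,\|h\|_2+2\K(Y)\|h\|_\infty.
\end{equation}

\begin{lemma}\label{direction}
For every $\xi\neq0$ and $R>0$,
\begin{equation}\label{sandwich}
\max\left\{2\sqrt R\,\|h_\xi\|_2,\ 2R\|h_\xi\|_\infty\right\}\leq\Delta_\xi(R)\leq2\sqrt R\,\|h_\xi\|_2+2R\|h_\xi\|_\infty.
\end{equation}
Moreover, if $X$ is $R$-dominant, then $F^*\M(X)^{-1}F\preceq I/R$ at every frequency.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{holder}. For the first lower bound, take $Y=2\sqrt R\,F^*\xi\xi^\T F/\|h_\xi\|_2$ and use $\phi(t)\leq t^2/4$. Next, fix $\omega_0$ and a unit vector $\eta\in\mathbb C^m$, and take
\[
Y(\omega)=R\left[g(\omega-\omega_0)\eta\eta^*+g(\omega+\omega_0)\overline\eta\eta^\T\right],
\]
where $g\geq0$ is even and continuous with $\av g=1$. Then $\K(Y)\leq\av{\tr Y}/2=R$. As $g$ concentrates at zero, $\M(Y)$ tends to $R(ff^*+\overline ff^\T)$, where $f=F(\omega_0)\eta$. Optimizing over $\omega_0$ and $\eta$ gives the second lower bound. If $X$ is $R$-dominant, we also obtain $\M(X)\succeq Rff^*$, that is, $f^*\M(X)^{-1}f\leq1/R$.
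\end{proof}

How stealthy can a universal attack be, and how should its spectrum be shaped? Our first main result gives a construction.

\begin{theorem}\label{upper}
For every $R>0$, the function
\[
\Psi(Z)=\av{\tr\psi(F^*ZF)}-2R\ln\det Z
\]
has a unique minimizer $Z$ among the real $d\times d$ matrices $Z\succ0$ with $G^*ZG\prec J$ at all frequencies. The stationary Gaussian attack with spectrum
\begin{equation}\label{attack}
S_{\mathbf n}=(J-G^*ZG)^{-1}-J^{-1}
\end{equation}
depends only on $(P,S_{\mathbf y})$ and $R$, is $R$-universal, and has rate exactly $dR$. In particular, $\Gamma(R)\leq d$.
\end{theorem}

\begin{proof}
We begin with existence. The closure of the domain is compact, because $\tr(Z\M(I))\leq m$ on it. Set $\psi(1)=\kappa(1)=\infty$. By Fatou's lemma, $\Psi$ is lower semicontinuous on the closure, and so it has a minimizer $Z$ there. The minimum is finite, and hence $Z\succ0$.

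The largest eigenvalue of $F^*ZF$ equals that of $Z^{1/2}GJ^{-1}G^*Z^{1/2}$, so it is Lipschitz in $\omega$. Suppose that it equals one at some frequency. Since $\kappa(\tau)\sim1/(1-\tau)$ as $\tau\uparrow1$, we then have $\av{\tr\kappa(F^*ZF)}=\infty$. By monotone convergence, as $t\uparrow1$,
\[
\Psi(tZ)\to\Psi(Z),\qquad t\frac{\dd}{\dd t}\Psi(tZ)=\av{\tr\kappa(tF^*ZF)}-2dR\to\infty.
\]
This gives $\Psi(tZ)<\Psi(Z)$ for $t$ near one, a contradiction. Thus $Z$ lies in the open domain. It is unique because $\Psi$ is strictly convex.

The matrix $\av{F\psi'(F^*ZF)F^*}$ is real and symmetric, so the first-order condition states that it equals $2RZ^{-1}$. Let $\Phi=Z^{1/2}F$ and $H=\Phi\Phi^*\prec I$. Since $\Phi\psi'(\Phi^*\Phi)\Phi^*=\kappa(H)$ by \eqref{identities}, this condition reads
\begin{equation}\label{isotropy}
\av{\kappa(H)}=2R\,I_d.
\end{equation}
The spectrum \eqref{attack} corresponds to $X=(I-\Phi^*\Phi)^{-1}-I$. From \eqref{identities} and \eqref{isotropy},
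\begin{gather}
\K(X)=\tfrac12\av{\tr\kappa(\Phi^*\Phi)}=\tfrac12\av{\tr\kappa(H)}=dR,\nonumber\\
Z^{1/2}\M(X)Z^{1/2}=\av{H^2(I-H)^{-1}}=2R\,I_d+\av{\chi(H)}.\label{covariance}
\end{gather}

Now let $\K(Y)\leq R$, and let $\xi\in\mathbb R^d$ be a unit vector. At each frequency, \eqref{young} and Jensen's inequality give
\[
\xi^\T\Phi Y\Phi^*\xi\leq\|Y\|\,\xi^\T H\xi\leq2\phi(\|Y\|)+\chi(\xi^\T H\xi)\leq2\tr\phi(Y)+\xi^\T\chi(H)\xi.
\]
Averaging over frequency and comparing with \eqref{covariance} shows that $\M(Y)\preceq\M(X)$. Hence $X$ is $R$-dominant, and the attack is $R$-universal by \eqref{red1}.

Lastly, another minimal realization has $UG$ in place of $G$ and the same $J$. The substitution $Z\mapsto U^{-\T}ZU^{-1}$ preserves $G^*ZG$ and changes $\Psi$ by a constant. The spectrum \eqref{attack} is therefore the same in every minimal realization.
\end{proof}

Condition \eqref{isotropy} says that the attack spends the same share $R$ of its rate on every direction of the state space, as measured by $Z$. When $d=m=p=1$, put $\zeta=Z/C^2$. Then \eqref{attack} and \eqref{isotropy} become
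\[
S_{\mathbf n}=\frac1{|P|^2}\frac{\zeta S_{\mathbf y}^2}{1-\zeta S_{\mathbf y}},\qquad \av{\kappa(\zeta S_{\mathbf y})}=2R,
\]
which is the attack in \cite[Corollary~1]{FZ}.

Is there a favorable system of high order on which the attacker can do much better? Our second main result rules this out when the number of inputs is fixed.

\begin{theorem}\label{lower}
For every system satisfying the standing assumptions and every $R>0$, the following hold.
\begin{enumerate}
\item[(a)] $\Gamma(R)\geq\dfrac{9d}{128m}$.
\item[(b)] $\Gamma(R)\geq\dfrac d2-\dfrac m{2R}\ln\left(1+\dfrac{dR}m\right)$.
\item[(c)] If $m=1$, then $\Gamma(R)=1$ for $d=1$, and $\Gamma(R)>1$ for $d\geq2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{red2}, it suffices to bound $\K(X)$ for $R$-dominant spectra $X$.

(a) The idea is to find pieces of $X$ that have small rate but carry a fixed fraction of the distortion in some direction. Dominance forbids such pieces from being too cheap.

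By considering $X+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that $X\succ0$. Choose state coordinates in which $\M(X)=I$. Let $W=FXF^*$, so that $\av W=I$ and $\tr W>0$. Define
\[
\dd\mu(\omega)=\tr W(\omega)\frac{\dd\omega}{2\pi},\qquad
\rho(\omega,\omega')=\frac{\tr\left(W(\omega)W(\omega')\right)}{\tr W(\omega)\,\tr W(\omega')},\qquad
T_f=\av{fW},
\]
where $f$ is any bounded scalar function. The measure $\mu$ has mass $d$. The kernel $\rho$ is continuous, symmetric, and nonnegative, and
\begin{equation}\label{kernel}
\int\rho(\omega,\omega')\,\dd\mu(\omega')=1,\qquad
\iint f(\omega)\overline{f(\omega')}\rho(\omega,\omega')=\|T_f\|_{\mathrm F}^2.
\end{equation}
Here and below, double integrals are with respect to $\mu\otimes\mu$.

\emph{Step 1: The consequence of dominance.} We show that every continuous $f$ with $0\leq f\leq1$ satisfies
\begin{equation}\label{piece}
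R\|T_f\|^2\leq2\av{f\tr\phi(X)}.
\end{equation}
Assume that $T_f\neq0$. Let $g(\omega)=\max\{f(\omega),f(-\omega)\}$ and $\lambda>1/\|T_f\|\geq1$. The spectrum $Y=\lambda gX$ has $\M(Y)\succeq\lambda T_f$, so $\M(Y)\not\preceq I$. Dominance, \eqref{scaling}, and the evenness of $\tr\phi(X)$ give
\[
R<\K(Y)\leq\lambda^2\av{g\tr\phi(X)}\leq2\lambda^2\av{f\tr\phi(X)}.
\]
Letting $\lambda\downarrow1/\|T_f\|$ proves \eqref{piece}.

\emph{Step 2: The consequence of the state equation.} Fix $k\geq0$ and a nonzero complex polynomial $q(z)=\sum_{i=0}^kq_iz^i$. Let $q^\#(z)=\sum_{i=0}^k\overline{q_i}z^{k-i}$ and $\Theta_q=q/q^\#$. Then $|\Theta_q|=1$ at all but finitely many frequencies. We show that
\begin{equation}\label{shift}
\|T_{\Theta_q}\|_{\mathrm F}^2\geq d-km.
\end{equation}
The complex row vectors $\eta$ with $\eta A^iB=0$ for $0\leq i<k$ form a space of dimension at least $d-km$. Since $zG=AG+B$, they satisfy $z^i\eta G=\eta A^iG$ for $0\leq i\leq k$. For such an $\eta$, put $\alpha=\eta q^\#(A)$ and $\alpha'=\eta q(A)$. Then
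\[
\alpha G=q^\#\eta G,\qquad \alpha'G=q\,\eta G=\Theta_q\,\alpha G.
\]
The first identity and controllability show that $\eta\mapsto\alpha$ is injective. The second gives
\[
\alpha T_{\Theta_q}=\alpha'\av W=\alpha',\qquad
\|\alpha'\|^2=\av{\alpha'W\alpha'^*}=\av{\alpha W\alpha^*}=\|\alpha\|^2.
\]
Thus $T_{\Theta_q}$ is isometric on a space of dimension at least $d-km$, and \eqref{shift} follows.

\emph{Step 3: The kernel $\rho$ cannot be spread out.} Let $\beta=9/(16m)$ and $\rho_\beta=\min\{\rho,\beta\}$. We show that
\begin{equation}\label{local}
\iint\rho\rho_\beta\geq\frac{\beta d}2.
\end{equation}
Write $\iint\rho_\beta=sd$, so that $0\leq s\leq1$ and $\iint(\rho-\rho_\beta)=(1-s)d$. The kernel $\rho_\beta$ defines a self-adjoint Hilbert--Schmidt operator on $L^2(\mu)$. Let $\sigma_0\geq\sigma_1\geq\cdots$ be the moduli of its eigenvalues, with orthonormal eigenfunctions $\varphi_0,\varphi_1,\ldots$.

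For each $k$, the map
\[
q\mapsto\left(\int\Theta_q\overline{\varphi_i}\,\dd\mu\right)_{0\leq i<k}
\]
is continuous on the unit sphere of $\mathbb C^{k+1}$, by dominated convergence and the absolute continuity of $\mu$. Also, $\Theta_{\lambda q}=\lambda^2\Theta_q$ for $|\lambda|=1$. Lemma~\ref{borsuk} therefore provides a $\Theta_q$ orthogonal to $\varphi_0,\ldots,\varphi_{k-1}$. Its squared norm in $L^2(\mu)$ is $d$. Splitting $\rho=\rho_\beta+(\rho-\rho_\beta)$ in \eqref{kernel} and using \eqref{shift}, we obtain
\[
d-km\leq\sigma_kd+(1-s)d.
\]
Hence $\sigma_k\geq s-km/d$ for all $k$, and
\[
\iint\rho_\beta^2=\sum_{k\geq0}\sigma_k^2\geq\int_0^{sd/m}\left(s-\frac{tm}d\right)^2\dd t=\frac{ds^3}{3m}.
\]
Since $\rho\rho_\beta=\rho_\beta^2+\beta(\rho-\rho_\beta)$, it follows that
\[
\iint\rho\rho_\beta\geq\frac dm\left[\frac{s^3}3+\frac9{16}(1-s)\right].
\]
The bracket attains its minimum $9/32$ at $s=3/4$, which proves \eqref{local}.

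\emph{Step 4: Averaging.} For each $\omega'$, let $f_{\omega'}=\rho_\beta(\cdot,\omega')/\beta$. This function takes values in $[0,1]$, and
\[
\|T_{f_{\omega'}}\|\geq\frac{\tr\left(T_{f_{\omega'}}W(\omega')\right)}{\tr W(\omega')}=\frac1\beta\int\rho(\omega,\omega')\rho_\beta(\omega,\omega')\,\dd\mu(\omega).
\]
By \eqref{local}, $\int\|T_{f_{\omega'}}\|\,\dd\mu(\omega')\geq d/2$. The Cauchy--Schwarz inequality then gives $\int\|T_{f_{\omega'}}\|^2\dd\mu(\omega')\geq d/4$. On the other hand, $\int f_{\omega'}(\omega)\,\dd\mu(\omega')\leq1/\beta$ for every $\omega$, by \eqref{kernel}. Integrating \eqref{piece} over $\omega'$ thus yields $Rd/4\leq2\K(X)/\beta$. This is $\K(X)\geq9dR/(128m)$.

(b) By Lemma~\ref{direction},
\[
d=\av{\tr\left(XF^*\M(X)^{-1}F\right)}\leq\av{\tr X}/R.
\]
Jensen's inequality over frequencies and eigenvalues gives $\K(X)\geq m\phi(\av{\tr X}/m)\geq m\phi(dR/m)$, as claimed.

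(c) We already know that $1\leq\Gamma(R)\leq d$. Suppose that $m=1$, $d\geq2$, and that $X_1,X_2,\ldots$ are $R$-dominant with $\K(X_i)\to R$. Fix $\xi\neq0$ and write $h=h_\xi$. As $h$ is Lipschitz and not identically zero, $\av{\kappa(\zeta h)}$ increases continuously from $0$ to $\infty$ on $0\leq\zeta<1/\|h\|_\infty$. Choose $\zeta$ so that it equals $2R$, and let $Y_\xi=\zeta h/(1-\zeta h)$. Then $\K(Y_\xi)=R$, so dominance and \eqref{identities} give
\[
\av{\zeta hX_i}\geq\av{\zeta hY_\xi}=2R+\av{\chi(\zeta h)}.
\]
Consequently,
\[
\av{2\phi(X_i)+\chi(\zeta h)-\zeta hX_i}\leq2\K(X_i)-2R\to0.
\]
By Lemma~\ref{scalar}, the integrand is a nonnegative convex function of $X_i$ that vanishes only at $Y_\xi$. Hence $X_i\to Y_\xi$ in measure, and the continuous function $Y_\xi$ cannot depend on $\xi$.

By controllability, however, $\xi^\T G(z)\det(zI-A)$ ranges over all real polynomials of degree less than $d$. The polynomial $1$ gives $Y_\xi(0)>0$, while $z-1$ gives $Y_\xi(0)=0$. This contradiction completes the proof.
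\end{proof}

For fixed $m$ and $R$, Theorems~\ref{upper} and~\ref{lower} confine the price of every system to the interval $[d/2-O(\ln d),\,d]$. The next theorem shows that every plant with one input and one output can be brought close to either end by its input spectrum alone. It also shows that the factor $1/m$ in Theorem~\ref{lower}(a) is needed.

\begin{theorem}\label{examples}
In (a) and (b), fix any $(A,B,C,\Sigma_{\mathbf w},\Sigma_{\mathbf v})$ satisfying the standing assumptions with $m=p=1$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, there is a Lipschitz $S_{\mathbf u}$ such that $\Gamma(R)\geq d-\varepsilon$ for all $R>0$.
\item[(b)] There is a Lipschitz $S_{\mathbf u}$ such that $\Gamma(R)\leq d/2+10\sqrt d+\sqrt{d/R}$ for all $R>0$.
\item[(c)] Whenever $m$ divides $d$, there is a system with $d$ states and $m$ inputs that satisfies the standing assumptions and has $\limsup_{R\to0}\Gamma(R)\leq3d/m$.
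\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b), write $P(z)=b(z)/\det(zI-A)$ and $\Omega=S_{\mathbf y}/|b|^2$. The functions $h_\xi$ are exactly the functions $|q|^2\Omega$, where $q$ is a real polynomial of degree less than $d$. Multiplying $\Omega$ by a constant does not affect dominance.

Let $S_0$ be the output spectrum when $\mathbf u=0$. For any positive even Lipschitz function $\Omega_0$ and any sufficiently large $K$, the function $S_{\mathbf u}=(K\Omega_0|b|^2-S_0)/|P|^2$ is a Lipschitz spectrum and gives $\Omega=K\Omega_0$. We may therefore prescribe $\Omega$ freely.

(a) We arrange for $d$ directions of the state to respond to disjoint frequency bands. Let $r=|\e^{\jj\omega}-1|$, which is comparable to $|\omega|$ on $[-\pi,\pi]$. For small $\delta>0$, put $r_i=\delta^{2(d+1-i)}$, $1\leq i\leq d$, and
\[
\Omega=\max\{r,r_1\}^{-1}\prod_{l=2}^d\max\{r,r_l\}^{-2}.
\]
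Let $h_i=|q_i|^2\Omega$, where $q_i$ is a multiple of $(z-1)^{i-1}$ chosen so that $h_i=1$ at $r=r_i$. Denote the corresponding $\Delta_\xi(R)$ by $\Delta_i$.

On $r_l\leq r\leq r_{l+1}$, with $r_{d+1}=2$, the function $h_i$ is proportional to $r^{2(i-l)-1}$. On $r\leq r_1$, it is proportional to $r^{2(i-1)}$. Hence $h_i\leq r_i/r$ for $r\geq r_i$, with equality on $[r_i,2r_i]$. For $i\geq2$, we also have $h_i\leq r/r_i$ for $r\leq r_i$. The even sets
\[
E_1=\{\omega:r<r_1/\delta\},\qquad E_i=\{\omega:\delta r_i\leq r<r_i/\delta\},\quad 2\leq i\leq d,
\]
are disjoint. Outside $E_i$, we have $h_i\leq\delta$, and the integral of $h_i^2$ is $O(\delta r_i)$. Meanwhile, $\|h_i\|_\infty=1$, and $\|h_i\|_2^2$ is at least an absolute constant times $r_i$. In each of the two norms, the part of $h_i$ outside $E_i$ is thus at most $\delta'=O(\sqrt\delta)$ times the whole.

Take $\delta$ so small that $\theta=1-2d\delta'>0$. Let $X$ be $R$-dominant with $\K(X)\leq dR$. By \eqref{holder} and the lower bounds in \eqref{sandwich},
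\[
\av{Xh_i1_{E_i^{\mathrm c}}}\leq2d\delta'\Delta_i,\qquad\text{and so}\qquad\av{Xh_i1_{E_i}}\geq\theta\Delta_i.
\]
Suppose that $\av{\phi(X)1_{E_i}}<\theta^2R$. Take $\lambda$ slightly larger than $1/\theta$, and an even continuous $g$ with $0\leq g\leq1_{E_i}$ that is sufficiently close to $1_{E_i}$ in mean. Then $Y=\lambda gX$ has $\K(Y)\leq R$ and $\av{Yh_i}>\Delta_i$, which is impossible. Summing over $i$ gives $\K(X)\geq\theta^2dR$. Since $\theta$ does not depend on $R$ and tends to one as $\delta\to0$, (a) follows.

(b) Take $\Omega=1$, and let $h=|q|^2$ with $\av h=1$. Then $\|h\|_\infty\leq d$, and hence $\|h\|_2\leq\sqrt d$. Put $\delta=d^{-1/2}$, and let $\mathcal N_t$ be the set of frequencies within distance $t$ of $\{0,\pi\}$ on the circle.

Suppose first that $\omega_0\notin\mathcal N_\delta$. The coefficients of $q$ form a real unit vector, so for a suitable phase $\vartheta$,
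\[
h(\omega_0)\leq\sum_{i=0}^{d-1}\cos^2(i\omega_0+\vartheta)\leq\frac d2+\frac1{2\sin\delta}.
\]
Suppose next that $\omega_0\in\mathcal N_\delta$. The polynomial $q$ equals its convolution with the kernel $\sum_{i=0}^{d-1}\e^{\jj it}$. This kernel has squared norm $d$ and modulus at most $\pi/|t|$ for $|t|\leq\pi$. Splitting the convolution at $|t|=\delta$ and applying the Cauchy--Schwarz inequality to both parts gives
\[
h(\omega_0)\leq2d\av{h1_{\mathcal N_{2\delta}}}+2\pi/\delta.
\]

Choose an even continuous $g\geq1_{\mathcal N_{2\delta}}$ with $\av g\leq3\delta/2$. The two cases together yield $\|h\|_\infty\leq d/2+2\pi\sqrt d+2d\av{gh}$. By \eqref{sandwich}, the spectrum
\[
X=2\sqrt{dR}+2R\left(d/2+2\pi\sqrt d+2dg\right)
\]
is $R$-dominant. Its rate is at most $\av X/2\leq\sqrt{dR}+R(d/2+10\sqrt d)$.

(c) Let $\ell=d/m$, and take $m$ parallel delay lines of length $\ell$:
\[
G(z)=[z^{-1},\ldots,z^{-\ell}]^\T\otimes I_m,\qquad P(z)=z^{-\ell}I_m.
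\]
Let $\Sigma_{\mathbf w}=0$, $\Sigma_{\mathbf v}=\varepsilon I$, and $S_{\mathbf u}=\nu\nu^*$, where $\nu$ has entries $z^{-2^i\ell}$, $1\leq i\leq m$. Then $F=G(\nu\nu^*+\varepsilon I)^{1/2}$.

The entries of $G\nu$ are the monomials $z^{-(2^i\ell+s)}$ with $1\leq i\leq m$ and $1\leq s\leq\ell$. These are distinct, and the sum of two exponents determines both $\{i,i'\}$ and $s+s'$. An integer is thus the sum of at most $2\ell$ ordered pairs of exponents. For a unit vector $\xi$, Parseval's identity and the Cauchy--Schwarz inequality give $\|(\xi^\T G\nu)^2\|_2\leq\sqrt{2\ell}$. Since $h_\xi=|\xi^\T G\nu|^2+\varepsilon\|\xi^\T G\|^2$, we have
\[
\|h_\xi\|_2\leq\sqrt{2\ell}+\varepsilon\ell\leq\sqrt{3\ell}
\]
for sufficiently small $\varepsilon$.

The spectrum $X=\lambda\nu\nu^*/m$ has $\M(X)=\lambda(1+\varepsilon/m)I$ and $\K(X)=\phi(\lambda)$. By \eqref{sandwich}, it is $R$-dominant for $\lambda=2\sqrt{3\ell R}+2R\max_\omega\|F\|^2$. Then $\K(X)\leq\lambda^2/4=3\ell R+o(R)$ as $R\to0$.
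\end{proof}

We turn to the dual question. If the attacker may not exceed the rate $R$, what fraction of the informed attacker's distortion can be guaranteed in every realization?

\begin{corollary}\label{dual}
For every system satisfying the standing assumptions and every $R>0$,
\begin{equation}\label{dualbounds}
\frac1d\leq\frac1{\Gamma(R)}\leq\gamma(R)\leq\min\left\{\frac1{\sqrt{\Gamma(R)}},\ \frac{1+\sqrt{m/R}}{\Gamma(R)}\right\}.
\end{equation}
Moreover,
\begin{equation}\label{duallimits}
\gamma(R)\leq4\sqrt{\frac md},\qquad
\liminf_{R\to0}\gamma(R)\geq\frac1{\sqrt d},\qquad
\limsup_{R\to\infty}\gamma(R)\leq\frac2d.
\end{equation}
Neither of the lower bounds $1/d$ and $1/\sqrt d$ can be replaced by a larger function of $d$.
\end{corollary}

\begin{proof}
We use \eqref{red2} and \eqref{red3}. If $X$ is $R$-dominant with $\K(X)=KR$, then $K\geq1$ and $\K(X/K)\leq R$. This gives $\gamma(R)\geq1/\Gamma(R)$.

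Conversely, suppose that $\K(X)\leq R$ and that $X/\theta$ is $R$-dominant, so that $\theta\leq1$. By \eqref{scaling},
\[
R\,\Gamma(R)\leq\K(X/\theta)\leq\min\left\{R/\theta^2,\ \av{\tr X}/(2\theta)\right\}.
\]
Applying \eqref{inverse} to each eigenvalue of $X$ gives $\av{\tr X}\leq2\sqrt{mR}+2R$. This proves \eqref{dualbounds}. The first and third bounds in \eqref{duallimits} now follow from Theorem~\ref{lower}(a) and (b).

For the second bound, apply Theorem~\ref{upper} with $R/d$ in place of $R$. The resulting $X$ has $\K(X)=R$, and \eqref{sandwich} gives
\[
\xi^\T\M(X)\xi\geq2\sqrt{R/d}\,\|h_\xi\|_2\geq\frac{\Delta_\xi(R)}{\sqrt d\,(1+c\sqrt R)},\qquad
c=\max_{\|\xi\|=1}\frac{\|h_\xi\|_\infty}{\|h_\xi\|_2}<\infty.
\]
Letting $R\to0$ proves the bound. The last assertion follows from \eqref{dualbounds} and Theorem~\ref{examples}(a).
\end{proof}

On every single-input system in our class, the guaranteed fraction thus lies asymptotically between $1/\sqrt d$ and $4/\sqrt d$ as $R\to0$, and between $1/d$ and $2/d$ as $R\to\infty$.

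\section{Conclusion}

We have bounded the loss incurred by an attacker who knows a linear Gaussian system only through its input-output behavior. Under the assumptions of Section~III, multiplying the KL divergence rate by the system order $d$ always compensates for the missing knowledge, and no smaller factor does so for all systems. A factor of at least $9d/(128m)$ is necessary for each individual system. We do not expect the constant $9/128$ to be optimal, and its best value remains open. Another open direction is the corresponding question for attacks that use output feedback.

\end{document}
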